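# The price of interlacing in the randomized extended Kaczmarz and Gauss-Seidel algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized extended Kaczmarz and Gauss-Seidel algorithms interlace a column iteration with a row iteration. We ask what this costs in a single run. For almost every system, we determine the logarithm of the $k$th error almost surely up to $O(\log^3k)$. It follows that any fixed ratio of column steps to row steps wastes at least of order $\sqrt L$ steps in reaching accuracy $e^{-L}$. For normal and Toeplitz matrices, the waste of the standard algorithms has a Maxwell limit law, and the logarithmic error fluctuates like the largest eigenvalue of a $2\times2$ GUE matrix. We also give a parameter-free ordering of the steps that wastes only $O(\log^2L)$ steps.

**Key words.** randomized extended Kaczmarz algorithm, randomized extended Gauss-Seidel algorithm, almost sure convergence, last-passage time

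**AMS subject classifications.** 65F10, 65F20, 60B20, 60F17

## 1. Introduction

The randomized extended Kaczmarz (REK) algorithm [22] and the randomized extended Gauss-Seidel (REGS) algorithm [17] compute the pseudoinverse solution $A^\dagger b$ of any linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m.$$
Du [10] described them as combinations of the randomized Kaczmarz (RK) [21] and randomized Gauss-Seidel (RGS) [16] algorithms. A column iteration computes the least squares residual, and a row iteration follows the changing right-hand side that results.

Let $e^k$ and $w^k$ be the errors of the row and column iterations. Put $\rho=1-\sigma_r^2(A)/\|A\|_F^2$, where $\sigma_r(A)$ is the smallest nonzero singular value. Du's analysis gives
$$\mathbb E\|e^k\|^2\le\rho^k\|e^0\|^2+\frac{k\rho^k}{\|A\|_F^2}\|w^0\|^2, \tag{1.1}$$
with equality when all nonzero singular values coincide. (The first arXiv version of [10] prints a smaller last coefficient, but the recursion proved there sums to (1.1).)

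The factor $k$ signals a resonance between two iterations with the same rate. This suggests a question: *how many steps does a single run lose because the iterations are interlaced, and can the loss be avoided?*

For plain RK, earlier work treats almost sure convergence [9], exact mean square errors and typical decay rates [1], and concentration [2]. For REK, the pathwise statement that (1.1) yields is $\log\|e^k\|\le\frac k2\log\rho+O(\log k)$. Dumitrescu [11] advocated running the two iterations one after the other, and Bai and Wang [4] studied multi-step interlacing.

In probability, the Lyapunov exponent of an invertible block triangular product is the largest exponent of its blocks [13]. Non-Gaussian fluctuations are known for critical scalar affine recursions [15] and for some matrix products [6]. These results do not cover REK, whose iteration matrices are singular.

*Main contributions.* We compare a run with the two RK iterations run separately, each on its exact system. The extra steps needed for accuracy $e^{-L}$ are called the *waste*.

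- Theorem 4.1 gives an almost sure formula for the error of REK and REGS.
- Theorem 4.2 derives the exact rate, which is strictly better than the rate in (1.1), and the limit laws of the error and the waste.
- Theorems 5.2 and 5.3 give two variants that remove almost all of the waste.

Table 1 summarizes the results. All of them are asymptotic for a fixed matrix.

**Table 1.** *Waste at accuracy $e^{-L}$. Here $\gamma_R$ and $\gamma_C$ are the almost sure rates of the row and column iterations. The standard algorithms have $\alpha=1$.*

| combination | case | waste |
|---|---|---|
| $\alpha$ column steps per row step | $\gamma_R\ne\alpha\gamma_C$ | order $L$ |
| $\alpha$ column steps per row step | $\gamma_R=\alpha\gamma_C$ | order $\sqrt L$ |
| shared index | normal or square Toeplitz | $O(\log L)$ |
| paced (Algorithm 3) | every admissible matrix | $O(\log^2L)$ |

*Organization of the paper.* Section 2 prepares the facts needed about RK. Section 3 treats RK with a moving right-hand side and contains the main argument. Section 4 applies it to REK and REGS, and section 5 analyzes the two variants. Examples and concluding remarks follow in sections 6 and 7.

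*Notation and preliminaries.* Norms are Euclidean or spectral, and $\Rightarrow$ denotes convergence in distribution. The columns $a_j$ and rows $\tilde a_i^T$ of $A$ are assumed nonzero, and $r=\operatorname{rank}(A)$. Put
$$u_i=\frac{\tilde a_i}{\|\tilde a_i\|},\qquad P_i=I-u_iu_i^T\ \text{ on }U=\operatorname{range}(A^T),\qquad Q_j=I-\frac{a_ja_j^T}{\|a_j\|^2}\ \text{ on }\operatorname{range}(A).$$
The row indices $i_1,i_2,\dots$ are i.i.d. with probabilities $p_i=\|\tilde a_i\|^2/\|A\|_F^2$. The column indices $j_1,j_2,\dots$ are i.i.d. with probabilities $\|a_j\|^2/\|A\|_F^2$. The two sequences are independent unless stated otherwise. Define
$$G_{l,k}=P_{i_k}\cdots P_{i_{l+1}},\qquad R_k=\log\|G_{0,k}\|,\qquad C_k=\log\|Q_{j_k}\cdots Q_{j_1}\|.$$
In almost sure statements, implied constants may depend on the data and on the run. The letters $c$ and $\kappa$ denote positive constants that may change between occurrences.

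A *word* is a finite sequence of row indices. Its *product* is the composition of the corresponding $P_i$ in time order. Let $\Gamma$ be the set of all products, including $I$. We call $A$ **admissible** if both $A$ and $A^T$ satisfy the following conditions.

- **(A1)** The graph that joins $i$ and $j$ when $u_i^Tu_j\ne0$ is connected.
- **(A2)** $0\notin\Gamma$, so RK does not solve every system in finitely many steps.
- **(A3)** For some $c_0$, all nonzero singular values of the product of a word of length $k$ are at least $e^{-c_0k}$.

**Lemma 1.1.** *If $r\ge2$ and neither $AA^T$ nor $A^TA$ has a zero entry, then $A$ is admissible. Condition (A3) also holds whenever $A$ has rational entries.*

*Proof.* In the first case let $c=\min|u_i^Tu_j|>0$. If $x\perp u_i$, then $\|P_jx\|\ge c\|x\|$. Hence the product of a word of length $k\ge1$ has rank $r-1$, and its nonzero singular values are at least $c^{k-1}$.

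In the second case, $P_i$ is represented by the rational matrix $A^\dagger A-u_iu_i^T$. Let $D$ be a common denominator of these matrices. For a product $g$ of length $k\ge1$, the matrix $D^{2k}g^Tg$ is integral, so the product of its nonzero eigenvalues is at least $1$. Since $\|g\|\le1$, every nonzero singular value of $g$ is at least $D^{-rk}$. ∎

Thus, for $m,n\ge2$, almost every matrix is admissible, as is almost every symmetric or Toeplitz matrix. For floating-point matrices only (A1) and (A2) are needed. **We assume throughout that $A$ is admissible.**

A real sequence $(F_k)_{k\ge0}$ is **regular of order $a\ge1$** if, for some $c,\kappa>0$ and uniformly in $0\le l\le l'\le k$,
$$-\kappa(l'-l)-O(\log^ak)\le F_{l'}-F_l\le-c(l'-l)+O(\log^ak).$$
A regular sequence of order $1$ first falls below $-L$ at a time of order $L$. Changing $L$ by $h=o(L)$ changes this time by $O(|h|+\log L)$.

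## 2. Randomized Kaczmarz

This section adapts the classical theory of random matrix products to projections. Its results also apply to the columns, by transposition.

Let $g_0\in\Gamma$ have minimal rank. Since $\Gamma$ is closed under transposition, $\Omega=g_0^Tg_0$ belongs to $\Gamma$. Let $\omega$ be a word with product $\Omega$, let $q\ge1$ be its length, and put $V=\operatorname{range}(\Omega)\ne\{0\}$. By minimality, $\Omega g\Omega$ has the same rank as $\Omega$ for every $g\in\Gamma$. Hence
$$\mathcal H=\{\Omega g|_V:g\in\Gamma\}$$
is a semigroup of invertible maps of $V$.

Every $x\in V$ equals $\Omega y$ for some $y\in V$ with $\|y\|\ge\|x\|$. Applying (A3) to $g\Omega$, whose kernel is $V^\perp$, gives a constant $c_1>0$ such that
$$\|gx\|\ge e^{-c_1k}\|x\|\qquad\text{for all }x\in V\text{ and all products }g\text{ of length }k. \tag{2.1}$$

**Lemma 2.1.** *(i) For every nonzero $y\in U$, some $g\in\Gamma$ satisfies $\Omega gy\ne0$.*

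*(ii) The semigroup $\mathcal H$ is strongly irreducible: it preserves no finite union of nonzero proper subspaces. It is also proximal: some element has a simple dominant eigenvalue. The same holds for its transpose.*

*Proof.* (i) The span of $\Gamma y$ is invariant under each $I-P_i$, so it contains every $u_i$ that is not orthogonal to it. By (A1), it equals $U$.

(ii) We first show that no nonzero $x,y\in V$ satisfy $gx\perp gy$ for all $g\in\Gamma$. Suppose they do. Put $I_x(g)=\{i:u_i^Tgx\ne0\}$ and define $I_y(g)$ likewise. These sets are nonempty by (2.1). They are disjoint because
$$0=(P_igx)^T(P_igy)=-(u_i^Tgx)(u_i^Tgy).$$
Choose $g$ to minimize their distance in the graph of (A1). Let $i\in I_x(g)$ and $j\notin I_x(g)$ be the first two vertices of a shortest path between them. Then $P_igy=gy$, while $u_j^TP_igx=-(u_i^Tu_j)(u_i^Tgx)\ne0$. Replacing $g$ by $P_ig$ therefore shortens the distance, a contradiction.

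Now suppose that $\mathcal H$ preserves a finite union of nonzero proper subspaces, and let $V_1$ be a member of largest dimension. Each map $\Omega g^Tg\Omega|_V$ has a power that preserves $V_1$. Being positive definite, the map itself preserves $V_1$. Hence $g\Omega x\perp g\Omega y$ for all $x\in V_1$, $y\in V\cap V_1^\perp$ and $g\in\Gamma$. This is impossible by the previous paragraph.

Finally, let $g$ be a product of the projections for $r-1$ linearly independent rows. Then $(g^Tg)^k\to\xi\xi^T$, where $\xi\in U$ is a unit vector orthogonal to these rows. Choose $f\in\Gamma$ with $\Omega f\xi\ne0$. The symmetric maps $\Omega f(g^Tg)^kf^T\Omega|_V$ converge to a map of rank one, which proves proximality. Only symmetric elements of $\mathcal H$ were used, so the proof also covers the transpose. ∎

We use the following classical result, whose regularity part is due to Guivarc'h [7, Proposition 4.7 and Theorem 14.1]. Let $h$ be a random invertible map of $V$ such that $\|h\|$ and $\|h^{-1}\|$ have a finite moment of some positive order. Suppose that the support of $h$ generates a strongly irreducible proximal semigroup. Then $h$ has a unique stationary probability measure $\nu$ on the projective space of $V$. Moreover, representing lines by unit vectors,
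$$\sup_{\|x\|=1}\int|x^Ty|^{-c}\,d\nu(y)<\infty\qquad\text{for some }c>0. \tag{2.2}$$

**Theorem 2.2.** *(i) Fix a nonzero $x\in V$. Almost surely, uniformly in $0\le l\le l'\le k$, both $\log\|G_{l,l'}\|$ and $\log\|G_{l,l'}x\|$ equal $R_{l'}-R_l+O(\log k)$. If no element of $\Gamma$ annihilates $y\in U$, then $\log\|G_{0,k}y\|=R_k+O(\log k)$ almost surely.*

*(ii) Almost surely, $(R_k)$ is regular of order $1$.*

*(iii) There are $\gamma_R,s_R>0$, with $e^{-2\gamma_R}<\rho$, such that $R_k/k\to-\gamma_R$ almost surely and*
$$\big(k^{-1/2}(R_{\lfloor kt\rfloor}+\gamma_Rkt)\big)_{t\ge0}\Rightarrow s_RB,$$
*where $B$ is a standard Brownian motion.*

*Proof.* Cut the index sequence into consecutive blocks of length $q$. Let $T_0=0$, and let $T_1<T_2<\cdots$ be the endpoints of the blocks that spell $\omega$. The pairs
$$\tau_j=T_j-T_{j-1},\qquad h_j=G_{T_{j-1},T_j}|_V$$
are i.i.d., and $\tau_j/q$ is geometric. In particular, $\tau_j=O(\log j)$ almost surely.

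We have $\|h_j\|\le1$ and $\|h_j^{-1}\|\le e^{c_1\tau_j}$. Repeating letters pads any word to a length divisible by $q$ without changing its product, so the values of $h_1$ generate $\mathcal H$. The cited result therefore applies to $h_1$ and $h_1^T$. Call their stationary measures $\nu$ and $\nu^*$.

(i) We compare $\|Hx\|$ with $\|H\|$ for $H=h_j\cdots h_1$ and a unit vector $x\in V$; this is the reverse norm control of [3]. Let $\xi$ be a top left singular vector of $H$, and let $Y\sim\nu^*$ be independent of $H$. Then $Y'=H^TY/\|H^TY\|$ also has law $\nu^*$, and
$$\|Hx\|\ge|x^TH^TY|\ge\|H\|\,|\xi^TY|\,|x^TY'|.$$
By (2.2), $\mathbb P(\|Hx\|<e^{-\beta}\|H\|)\le\kappa e^{-c\beta}$, uniformly in $j$ and $x$.

Thus, outside an event of probability $\kappa(k+1)e^{-c\beta}$, we have $\tau_j\le\beta/(3c_1)$ for $j\le k+1$, and
$$\|h_j\cdots h_2h_1x\|\ge e^{-\beta/3}\|h_j\cdots h_2\|\,\|h_1x\|\qquad(1\le j\le k).$$
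If $T_j\le k<T_{j+1}$ with $j\ge1$, then $G_{0,k}=G_{T_j,k}\,h_j\cdots h_2\,G_{0,T_1}$, so $\|G_{0,k}\|\le\|h_j\cdots h_2\|$. Apply (2.1) to the two outer factors, or to $G_{0,k}$ itself if $k<T_1$. This gives
$$\mathbb P\big(\|G_{0,k}x\|<e^{-\beta}\|G_{0,k}\|\big)\le\kappa(k+1)e^{-c\beta}. \tag{2.3}$$

Put $x_l=G_{0,l}x$. Take $\beta$ to be a large multiple of $\log k$ in (2.3), and apply the Borel–Cantelli lemma. Almost surely, for all $l\le l'\le k$,
$$\|G_{l,l'}x\|\ge k^{-O(1)}\|G_{l,l'}\|,\qquad \|x_{l'}\|\ge k^{-O(1)}\|G_{l,l'}\|\,\|x_l\|\quad\text{if }x_l\in V.$$
The second estimate uses (2.3) conditionally on the first $l$ indices.

The restriction $x_l\in V$ can be dropped. Indeed, if $T_j\le l<T_{j+1}$, then (2.1) gives $\|x_{T_{j+1}}\|\ge k^{-O(1)}\|x_{T_j}\|\ge k^{-O(1)}\|x_l\|$. If $l'\le T_{j+1}$, use $\|x_{l'}\|\ge\|x_{T_{j+1}}\|$. Otherwise apply the second estimate from time $T_{j+1}$, noting that $\|G_{T_{j+1},l'}\|\ge\|G_{l,l'}\|$.

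It follows that $R_{l'}\ge R_l+\log\|G_{l,l'}\|-O(\log k)$. Submultiplicativity gives the opposite inequality. For the assertion about $y$, note that $G_{0,T_1}y$ takes countably many values, all in $V\setminus\{0\}$, and apply the first assertion to each.

(ii) Conditions (A2) and (A3) give $\log\|G_{l,l'}\|\ge-c_0(l'-l)$. The usual RK estimate gives $\mathbb E\|G_{l,l'}\|_F^2\le r\rho^{l'-l}$. By Markov's inequality and Borel–Cantelli,
$$\log\|G_{l,l'}\|\le\tfrac12(l'-l)\log\rho+O(\log k).$$
Now use (i).

(iii) We use the martingale construction of [6]. Put $\Psi(x)=\int\log|x^Ty|\,d\nu^*(y)$. By (2.2), $\Psi(x)-\log\|x\|$ is bounded. Stationarity of $\nu^*$ gives
$$\mathbb E\Psi(h_1x)=\Psi(x)-\gamma_R\,\mathbb E\tau_1,\qquad\text{where}\quad\gamma_R=-\frac1{\mathbb E\tau_1}\int\mathbb E\log\|h_1^Ty\|\,d\nu^*(y).$$
Let $X\sim\nu$ be independent of the indices. Then
$$M_j=\Psi(h_j\cdots h_1X)-\Psi(X)+\gamma_RT_j$$
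is a martingale with stationary square-integrable increments. The increments are ergodic because $\nu$ is unique. By (i) and (ii),
$$R_k+\gamma_Rk=M_j+O(\log k)\qquad\text{for }T_j\le k<T_{j+1}.$$
The ergodic theorem gives $R_k/k\to-\gamma_R$, so $\gamma_R>0$ by (ii). The martingale invariance principle [8, Theorem 18.3], together with $T_j/j\to\mathbb E\tau_1$, gives the Brownian limit with $s_R^2=\mathbb EM_1^2/\mathbb E\tau_1$.

To see that $s_R>0$, we use idle steps, as in [19]. We have $\mathbb EM_1^2\ge\gamma_R^2\,\mathbb E\operatorname{Var}(\tau_1\mid h_1)$. The right side is positive: placing one or two copies of a constant block other than $\omega$ before $\omega$ gives the same $h_1$ but different $\tau_1$.

Finally, for large $k$ the central limit theorem gives
$$r\rho^k\ge\mathbb Ee^{2R_k}\ge c\,e^{-2\gamma_Rk+2s_R\sqrt k}.$$
This forces $e^{-2\gamma_R}<\rho$. ∎

We write $\gamma_C$ and $s_C$ for the corresponding constants of the columns.

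## 3. Randomized Kaczmarz with a moving right-hand side

When the right-hand side moves, each step injects a new error. We show that the injected errors cannot cancel significantly. The proof compares the index patterns $(i,i,i')$ and $(i,i',i')$, which have the same product but read the right-hand side at different times. It then uses a counting argument of Littlewood–Offord type [12].

**Theorem 3.1.** *Let $\eta^k\in\mathbb R^m$ be deterministic, with $\log\|\eta^k\|=F_k+O(\log^ak)$ as $k\to\infty$, where $(F_k)$ is regular of order $a$. Let $e^0\in U$ and*
$$e^k=P_{i_k}e^{k-1}+\eta^k_{i_k}u_{i_k}.$$
*Then, almost surely,*
$$\log\|e^k\|=W_k+O(\log^{a+2}k),\qquad W_k=\max_{0\le l\le k}(F_l+R_k-R_l),$$
*and $(W_k)$ is regular of order $a$.*

*Proof.* For $l\le l'$, the number $W_{l'}$ is the maximum of $W_l+R_{l'}-R_l$ and the numbers $F_t+R_{l'}-R_t$ with $l<t\le l'$. Since $F_l\le W_l$, the regularity of $W$ follows from that of $F$ and $R$.

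Next, $e^k=G_{0,k}e^0+\sum_{l=1}^k\eta^l_{i_l}G_{l,k}u_{i_l}$. Theorem 2.2(i) therefore gives
$$\log\|e^k\|\le W_k+O(\log^ak). \tag{3.1}$$
We prove the lower bound in four steps, for large $k$.

*Step 1: marked times.* Put $\mu=\lceil\kappa\log^ak\rceil$. If $\kappa$ is large, regularity gives $\|\eta^{t+\mu}\|\le\frac12\|\eta^t\|$ for $\mu\le t\le k-\mu$. Hence some $l\in(t,t+\mu]$ and some index $i$ satisfy
$$|\eta^l_i-\eta^{l-1}_i|\ge\frac{\|\eta^t\|}{2\mu\sqrt m}.$$
For this pair,
$$\log|\eta_i^l-\eta_i^{l-1}|=F_l+O(\mu). \tag{3.2}$$
Choose one such pair $(l,i)$ for each positive multiple $t$ of $2\mu$ with $t\le k-2\mu$. Call $l$ *marked* and write $i=\iota(l)$. The marked times are deterministic, and consecutive ones are between $\mu$ and $3\mu$ apart.

*Step 2: independent switches.* By Lemma 2.1(i), each index $i$ has a word $\omega_i$ whose product maps $u_i$ into $V\setminus\{0\}$. The first letter $i'$ of $\omega_i$ differs from $i$, because $P_iu_i=0$.

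Call a marked time $l$, with $i=\iota(l)$, *active* if
$$i_{l-1}=i,\qquad i_l\in\{i,i'\},\qquad\text{and the indices from time }l+1\text{ begin with }\omega_i.$$
For large $k$, these events involve disjoint sets of times in $[1,k]$. They are therefore independent, and their probabilities are bounded below. By Borel–Cantelli, almost surely every point of $[0,k]$ lies within $O(\mu\log k)$ of an active time.

Consider an active time $l$. Both values of $i_l$ give the product $P_{i'}P_i$ over the times $l-1,l,l+1$. If $i_l=i'$, then
$$e^{l+1}=P_{i'}e^{l-1}+\eta^{l+1}_{i'}u_{i'}.$$
If $i_l=i$, then $e^l=e^{l-1}+(\eta^l_i-\eta^{l-1}_i)u_i$, so $e^{l+1}$ has the additional term $(\eta^l_i-\eta^{l-1}_i)P_{i'}u_i$.

Let $\mathcal G$ be generated by the set of active times and by the indices at all other times up to $k$. We obtain
$$e^k=\bar e+\sum_{l\text{ active}}\mathbf 1\{i_l=\iota(l)\}\,v_l,\qquad v_l=(\eta^l_{\iota(l)}-\eta^{l-1}_{\iota(l)})\,G_{l,k}u_{\iota(l)}, \tag{3.3}$$
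where $\bar e$ and all $v_l$ are $\mathcal G$-measurable. Given $\mathcal G$, the indicators are independent, and each takes either value with probability at most $\theta=1-\min_ip_i$.

Put $D_l=F_l-R_l$. By (3.2), the choice of $\omega_i$, and Theorem 2.2(i), almost surely
$$\log\|v_l\|=R_k+D_l+O(\mu)\qquad\text{uniformly over active }l. \tag{3.4}$$

*Step 3: separated terms cannot cancel.* Let $J=\lceil2\log k/\log(1/\theta)\rceil$. Consider lists of $J$ of the vectors $v_l$ in which each norm is at most a third of the preceding one. Let $\beta_k$ be the largest possible norm of the last vector in such a list, or $0$ if there is no list. This number is $\mathcal G$-measurable.

Suppose $\beta_k>0$. Fix an optimal list, and condition on $\mathcal G$ and on all indicators outside the list. Distinct subsets of the list have sums at least $\beta_k/2$ apart. Hence at most one value of the remaining $J$ indicators gives $\|e^k\|<\beta_k/4$. It follows that
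$$\mathbb P(\|e^k\|<\beta_k/4)\le\theta^J\le k^{-2}.$$
Almost surely, then, $\|e^k\|\ge\beta_k/4$ for all large $k$.

*Step 4: there are enough separated terms.* Put $k'=\lfloor\sqrt k\rfloor$. The variables $\log\|G_{(j-1)k',jk'}\|$, $1\le j\le k'$, are independent copies of $R_{k'}$. Since $s_R>0$ and $k^{1/5}=o(\sqrt{k'})$, Theorem 2.2(iii) gives
$$\sup_y\mathbb P(|R_{k'}-y|\le2k^{1/5})\le\tfrac12$$
for large $k$. So, with probability at least $1-2^{-k'}$, one of these variables differs from $F_{jk'}-F_{(j-1)k'}$ by more than $2k^{1/5}$. By Borel–Cantelli and Theorem 2.2(i), almost surely for large $k$,
$$\max_{l\le k}D_l-\min_{l\le k}D_l\ge k^{1/5}.$$

Regularity gives $|D_{l'}-D_l|=O(|l'-l|+\mu)$. List the numbers (3.4) in time order. By Step 2, there is $\Delta=O(\mu\log k)$, with $\Delta\ge\log3$, such that:

- consecutive numbers differ by at most $\Delta$;
- their maximum $M$ is at least $W_k-\Delta$;
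- their minimum is at most $M-k^{1/5}+2\Delta$, which is less than $M-2J\Delta$ for large $k$.

The list must therefore meet each interval $[M-2j\Delta,\,M-(2j-1)\Delta]$, $1\le j\le J$. Taking one term from each interval shows that
$$\log\beta_k\ge W_k-(2J+1)\Delta=W_k-O(\log^{a+2}k).$$
Step 3 now gives the lower bound. ∎

## 4. Randomized extended Kaczmarz and Gauss-Seidel

Algorithm 1 allows any ratio $\alpha>0$ of column steps to row steps. For $\alpha=1$ it is Du's REK-S. The original algorithm of Zouzias and Freris, REK-ZF, has $\alpha=1$ and uses $z^{k-1}$ in place of $z^k$.

> **Algorithm 1.** REK with ratio $\alpha$
>
> Initialize $x^0\in\operatorname{range}(A^T)$ and $z^0\in b+\operatorname{range}(A)$.
>
> For $k=1,2,\dots$:
> 1. Continue the column steps $z^l=z^{l-1}-\dfrac{a_{j_l}^Tz^{l-1}}{\|a_{j_l}\|^2}a_{j_l}$ up to $l=\lfloor\alpha k\rfloor$.
> 2. With $i=i_k$, make the row step $x^k=x^{k-1}-\dfrac{\tilde a_i^Tx^{k-1}-b_i+z_i^{\lfloor\alpha k\rfloor}}{\|\tilde a_i\|^2}\tilde a_i$.

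Du's form of REGS makes its row step for the system $Ax=Ay^k$, where $y^k$ is the RGS iterate. The residual $z^k=b-Ay^k$ obeys the column recursion above [11]. Thus REGS generates the same $x^k$ as REK-S, and all results below apply to it.

The errors are $e^k=x^k-A^\dagger b$ and $w^l=z^l-(I-AA^\dagger)b$. **We assume that no product of the $Q_j$ annihilates $w^0$.** By (A2), this excludes only countably many proper subspaces of $\operatorname{range}(A)$. With $z^0=b$, it holds for almost every $b$, and also for almost every consistent $b$.

**Theorem 4.1.** *For Algorithm 1, almost surely,*
$$\log\|x^k-A^\dagger b\|=\max_{0\le l\le k}\big(C_{\lfloor\alpha l\rfloor}+R_k-R_l\big)+O(\log^3k). \tag{4.1}$$
*The same formula, with $\alpha=1$, holds for REK-ZF and REGS.*

*Proof.* We have $w^l=Q_{j_l}w^{l-1}$ and
$$e^k=P_{i_k}e^{k-1}+\eta^k_{i_k}u_{i_k},\qquad\eta^k_i=-w_i^{\lfloor\alpha k\rfloor}/\|\tilde a_i\|.$$
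By Theorem 2.2 for the columns, almost surely $F_k=C_{\lfloor\alpha k\rfloor}$ is regular of order $1$ and $\log\|\eta^k\|=F_k+O(\log k)$. This remains true with $w^{k-1}$ in place of $w^k$. Condition on the column indices and apply Theorem 3.1. ∎

The maximum in (4.1) is a last-passage time. An error decays with the column iteration until time $l$, then passes to the row iteration, and the worst transfer time dominates.

A run *has reached accuracy* $\varepsilon=e^{-L}$ once $\|e\|+\|w\|\le\varepsilon$ holds from then on. Let $N_\varepsilon$ be the number of iterations that Algorithm 1 needs for this. The two separate iterations need
$$N^R_\varepsilon=\min\{k:R_k\le-L\},\qquad N^C_\varepsilon=\min\{k:C_k\le-L\}$$
steps. The waste is
$$\Xi_\varepsilon=N_\varepsilon+\lfloor\alpha N_\varepsilon\rfloor-N^R_\varepsilon-N^C_\varepsilon.$$

Let $X_R$ and $X_C$ be independent Brownian motions with variance parameters $s_R^2$ and $\alpha s_C^2$. Put $\gamma=\min(\gamma_R,\alpha\gamma_C)$ and
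$$\Lambda=\begin{cases}X_R(1),&\gamma_R<\alpha\gamma_C,\\ X_C(1),&\gamma_R>\alpha\gamma_C,\\ \max_{0\le t\le1}\big(X_C(t)+X_R(1)-X_R(t)\big),&\gamma_R=\alpha\gamma_C.\end{cases}$$

**Theorem 4.2.** *(i) Almost surely, $k^{-1}\log\|e^k\|\to-\gamma$. If $\alpha=1$, then $e^{-2\gamma}<\rho$.*

*(ii) As $k\to\infty$ and $\varepsilon\to0$,*
$$\frac{\log\|e^k\|+\gamma k}{\sqrt k}\Rightarrow\Lambda,\qquad\frac{N_\varepsilon-L/\gamma}{\sqrt L}\Rightarrow\gamma^{-3/2}\Lambda.$$

*(iii) If $\gamma_R\ne\alpha\gamma_C$, then almost surely*
$$\frac{\Xi_\varepsilon}L\to\frac{1+\alpha}\gamma-\frac1{\gamma_R}-\frac1{\gamma_C}>0.$$
*If $\gamma_R=\alpha\gamma_C$, then*
$$\frac{\Xi_\varepsilon}{\sqrt L}\Rightarrow\gamma^{-3/2}\sqrt{s_R^2+\alpha s_C^2}\,\Big((1+\alpha)\max_{0\le t\le1}B(t)-\alpha B(1)\Big),$$
*and this limit is positive almost surely.*

*Proof.* Let $W_k$ be the maximum in (4.1), and put $F_k=C_{\lfloor\alpha k\rfloor}$. Part (i) follows from Theorem 2.2(iii).

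Let $X_R^k$ and $X_C^k$ be the centered and rescaled processes built from $R$ and $F$. They converge jointly to $X_R$ and $X_C$. The quantity $(W_k+\gamma k)/\sqrt k$ is the maximum over $t\in\{0,1/k,\dots,1\}$ of
$$X_C^k(t)+X_R^k(1)-X_R^k(t)-\sqrt k\,\big[(\alpha\gamma_C-\gamma)t+(\gamma_R-\gamma)(1-t)\big].$$
In the three cases defining $\Lambda$, the last term respectively forces $t\to0$, forces $t\to1$, or vanishes. This proves the first limit in (ii).

The sequence $W$ is nonincreasing and regular of order $1$, and $F_k\le W_k$. By (4.1), $N_\varepsilon$ differs by $O(\log^3L)$ from the first time at which $W_k\le-L$. For $k=\lfloor L/\gamma+y\sqrt L\rfloor$, that time is at most $k$ exactly when
$$(W_k+\gamma k)/\sqrt k\le\gamma^{3/2}y+o(1).$$
This proves the second limit in (ii). The first assertion of (iii) follows from the almost sure rates.

If $\gamma_R=\alpha\gamma_C$, the rescaled processes built from $W$, $R$ and $F$ converge jointly to continuous limits. The same inversion gives
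$$L^{-1/2}\Big(N_\varepsilon-\frac L\gamma,\ N^R_\varepsilon-\frac L\gamma,\ \frac{N^C_\varepsilon}\alpha-\frac L\gamma\Big)\Rightarrow\gamma^{-3/2}\big(\Lambda,X_R(1),X_C(1)\big).$$
With $X=X_C-X_R$, we have $\Lambda-X_R(1)=\max X$ and $\Lambda-X_C(1)=\max X-X(1)$. Both are positive almost surely, and the formula follows. ∎

So tuning $\alpha$ removes the waste of order $L$ only by creating a resonance. For some classes of matrices, the standard algorithms are always resonant.

Call a square matrix **balanced** if some permutation $\pi$ satisfies $\tilde a_{\pi(i)}^T\tilde a_{\pi(j)}=a_i^Ta_j$ for all $i,j$. Normal matrices are balanced with $\pi$ the identity. Square Toeplitz matrices are balanced with $\pi$ the reversal.

Let $\mathcal N$ be standard normal. Let $\chi_3$, independent of $\mathcal N$, have the Maxwell law, that is, the law of the length of a standard Gaussian vector in $\mathbb R^3$. The $p\times p$ GUE is the Hermitian ensemble with density proportional to $\exp(-\frac12\operatorname{tr}H^2)$.

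**Corollary 4.3.** *If $A$ is balanced, then $\gamma_R=\gamma_C=\gamma$ and $s_R=s_C=:s$. For REK and REGS,*
$$\frac{\log\|x^k-A^\dagger b\|+\gamma k}{s\sqrt k}\Rightarrow\frac{\mathcal N+\chi_3}{\sqrt2},\qquad\frac{\Xi_\varepsilon}{\sqrt L}\Rightarrow\sqrt2\,s\,\gamma^{-3/2}\chi_3.$$
*The first limit is the law of the largest eigenvalue of the $2\times2$ GUE.*

*Proof.* There is an isometry taking each $a_j$ to $\tilde a_{\pi(j)}$. It conjugates $Q_j$ to $P_{\pi(j)}$, and the sampling probabilities agree. Thus $(R_k)$ and $(C_k)$ have the same law.

Write $\Lambda=\frac12(X_R+X_C)(1)+\frac12(2\max X-X(1))$. The processes $X_R+X_C$ and $X$ are independent. By Pitman's theorem [20], $2\max B-B(1)$ has the law of $\chi_3$. This gives both limits. Finally, the largest eigenvalue of a $2\times2$ Hermitian matrix is
$$\tfrac12(H_{11}+H_{22})+\big(\tfrac14(H_{11}-H_{22})^2+|H_{12}|^2\big)^{1/2},$$
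which under the GUE has the law of $(\mathcal N+\chi_3)/\sqrt2$. ∎

**Remark 4.4.** At resonance, $k^{-1/2}(\log\|e^k\|-\max(R_k,F_k))$ converges in distribution to $\min(\max X,\max X-X(1))$, which is positive. In (1.1), resonance costs a factor of order $k$. In a single run, it makes the error exceed those of both separate iterations by a factor $\exp(\Theta(\sqrt k))$.

**Remark 4.5.** Theorem 3.1 can be iterated. For nonsingular $A$, solve $A^px=b$ by interlacing $p$ independent RK iterations, each using the current iterate of the previous one as its right-hand side; see [18] for $p=2$. Assume that no product annihilates the initial error of the first stage. By induction, the logarithmic error of the last stage is almost surely
$$\max_{0=l_0\le\dots\le l_p=k}\ \sum_{v=1}^p\big(R^{(v)}_{l_v}-R^{(v)}_{l_{v-1}}\big)+O(\log^{2p-1}k),$$
where the $R^{(v)}$ are independent copies of $R$. The same maximum for standard Brownian motions on $[0,1]$ has the law of the largest eigenvalue of the $p\times p$ GUE [5, 14]. That eigenvalue is therefore the limit after adding $\gamma_Rk$ and dividing by $s_R\sqrt k$.

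## 5. Two variants that avoid the waste

We first check that $N^R_\varepsilon+N^C_\varepsilon$ is the right benchmark.

**Proposition 5.1.** *Allow any dependence between the two index sequences, and any order of the steps, with infinitely many of each kind. Suppose that neither choice depends on the $x$-iterates. Then for almost every $x^0$, almost surely,*
$$\log\|e^k\|\ge R_k-2\log k$$
*after the $k$th row step, for all large $k$. Reaching accuracy $\varepsilon$ takes at least $N^R_\varepsilon-O(\log L)$ row steps and $N^C_\varepsilon-O(\log L)$ column steps.*

*Proof.* Fix the indices and the order. Then $e^k=G_{0,k}e^0+f_k$, with $f_k$ independent of $e^0$. The vectors $e^0$ with $\|e^k\|<k^{-2}\|G_{0,k}\|$ lie in a slab of width $2k^{-2}$. Apply Borel–Cantelli in each bounded ball, and then Fubini's theorem. The step counts follow from regularity and from $\log\|w^l\|=C_l+O(\log l)$. ∎

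For balanced matrices, it suffices to draw one index per iteration.

> **Algorithm 2.** REK with a shared index
>
> Run REK-S or REK-ZF with $i_k=\pi(j_k)$.

**Theorem 5.2.** *Let $A$ be balanced. For Algorithm 2, almost surely $\log\|e^k\|\le R_k+O(\log k)$ and $\Xi_\varepsilon\le O(\log L)$. For almost every $x^0$, almost surely $\log\|e^k\|=R_k+O(\log k)$, and the fluctuations are Gaussian.*

*Proof.* The isometry in Corollary 4.3 now gives $R_k=C_k$ for every $k$, so $W_k=R_k$. The upper bound (3.1) did not use independence of the two index sequences. Proposition 5.1 gives the lower bound, and Theorem 2.2(iii) gives the Gaussian limit. ∎

For a general matrix, we let the observed step lengths decide the order. A *column sweep* continues the column steps until every column index has been drawn. A *row sweep* is defined likewise. The *travel* of a sweep is the sum of the Euclidean lengths of its steps, and computing it requires no extra access to $A$.

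> **Algorithm 3.** Paced REK
>
> Initialize $x,z$ as in Algorithm 1 and set $\delta_1=1$. Make one column sweep, and call its travel $\Delta_C$.
>
> For rounds $t=1,2,\dots$:
> 1. Set $\theta_t=\exp(-\log^2(t+1))$.
> 2. While $\Delta_C>\theta_t\delta_t$, make a column sweep and replace $\Delta_C$ by its travel.
> 3. Make one row sweep for $Ax=b-z$, and call its travel $\Delta_R$.
> 4. Set $\delta_{t+1}=\max(\Delta_R,\theta_t\delta_t)$.

The algorithm uses neither $\varepsilon$ nor any spectral information.

**Theorem 5.3.** *Almost surely, as $\varepsilon\to0$, Algorithm 3 reaches accuracy $\varepsilon$ after at most $N^R_\varepsilon+O(\log L)$ row steps and $N^C_\varepsilon+O(\log^2L)$ column steps.*

*Proof.* The sweeps of each kind are determined by their own index sequence. Their numbers of steps are i.i.d. with exponential tails, so the $t$th sweep has $O(\log t)$ steps almost surely.

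Suppose that a sweep of $q'$ steps for a consistent system starts with error $y$ and has travel $\Delta$. Then
$$\|y\|/\kappa\le\Delta\le q'\|y\|. \tag{5.1}$$
The right inequality holds because no step is longer than $\|y\|$. For the left one, consider a row sweep; columns are identical. Each $u_i$ is orthogonal to some error $y'$ in the sweep, so $|u_i^Ty|\le\|y-y'\|\le\Delta$. The $u_i$ span $U$, which proves (5.1). In particular, every while loop terminates almost surely.

Let $k_t$ and $n_t$ count the row and column steps up to the end of round $t$, with $k_0=0$. Put $w_t=w^{n_t}$. The system $Ax=b-z$ is consistent, and its error at the start of the $t$th row sweep is
$$d_t=x-A^\dagger(b-z)=e+A^\dagger w_t.$$
These vectors satisfy
$$d_{t+1}=G_{k_{t-1},k_t}d_t+A^\dagger(w_{t+1}-w_t),\qquad\|w_{t+1}\|\le\|w_t\|. \tag{5.2}$$
By (5.1), $\|w_t\|\le\kappa\theta_t\delta_t\le\kappa\delta_{t+1}$ and $\|d_t\|\le\kappa\delta_{t+1}$. Hence, for a constant $\kappa_1$,
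$$\|d_{t+1}\|\le\kappa_1\delta_{t+1},\qquad\|e\|+\|w\|\le\kappa_1\delta_{t+1}. \tag{5.3}$$
The second bound holds from the start of row sweep $t$ to the start of row sweep $t+1$.

*Row steps.* Put $f_t=\delta_te^{-R_{k_{t-1}}}$ and $g_t=1+\sum_{v\le t}\theta_vf_v$. Unroll (5.2), and use $\|w_v\|\le\kappa\theta_v\delta_v$ and Theorem 2.2(i). Since one sweep changes $R$ by $O(\log t)$, we obtain
$$\|d_t\|+\theta_t\delta_t\le(t+1)^{O(1)}e^{R_{k_t}}g_t.$$
By (5.1) and the definition of $\delta_{t+1}$, this gives $f_{t+1}\le(t+1)^{O(1)}g_t$. Thus
$$g_{t+1}\le g_t\big(1+\theta_{t+1}(t+1)^{O(1)}\big).$$
The sequence $\theta_t$ decays faster than every power of $t$, so $g_t$ is bounded. Therefore
$$\log\delta_{t+1}\le R_{k_t}+O(\log t). \tag{5.4}$$

Now let $t$ be the first round such that $\kappa_1\delta_{v+1}\le\varepsilon$ for all $v\ge t$. By (5.3), accuracy $\varepsilon$ has been reached at the end of round $t$. For small $\varepsilon$, we have $\kappa_1\delta_t>\varepsilon$, so (5.4) gives $R_{k_{t-1}}\ge-L-O(\log t)$. By regularity, $t\le k_t=O(L)$ and
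$$k_t\le N^R_\varepsilon+O(\log L).$$

*Column steps.* Let $v\le t$ be the last round up to $t$ that contains a column sweep. Since the column error never vanishes but tends to zero, $v\to\infty$ as $\varepsilon\to0$.

By (5.2) and (5.3), $\|d_{v'}\|\le\|d_v\|\le\kappa_1\delta_v$ for $v\le v'\le t$. Then (5.1) gives $\delta_t=O(\delta_v\log t)$, and hence
$$\log\delta_v\ge-L-O(\log\log L).$$

The last column sweep was made because the previous one had travel greater than $\theta_v\delta_v\ge\theta_t\delta_v$. That previous sweep started after $n'=n_t-O(\log n_t)$ column steps. By (5.1) and $\|w^{n'}\|\le e^{C_{n'}}\|w^0\|$,
$$C_{n'}\ge-L-O(\log^2L)-O(\log\log n_t).$$
Regularity gives first $n_t=O(L)$, and then $n_t\le N^C_\varepsilon+O(\log^2L)$. ∎

**Remark 5.4.** The two step counts are bounded separately. The paced algorithm therefore matches the bounds of Proposition 5.1 up to $O(\log^2L)$, whatever the relative cost of row and column steps. That proposition does not rule out further gains by rules that use the $x$-iterates. If $z$ is maintained as $b-Ay$, the same algorithm is a paced form of REGS.

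## 6. Examples

The following examples are computed in closed form. For $r=2$, we have $\|G_{0,k}\|=\prod_{l=2}^k|u_{i_{l-1}}^Tu_{i_l}|$, and hence
$$\gamma_R=-\sum_{i,j}p_ip_j\log|u_i^Tu_j|.$$

*A matrix that attains (1.1).* Let
$$A=\begin{bmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{bmatrix}.$$
Here $\rho=\frac12$, and every change of index halves $\|G_{0,k}\|$. The changes are independent and have probability $\frac23$. Thus $\gamma=\frac23\log2$ and $s=\gamma/\sqrt2$.

In REK-ZF, the vector $w^{k-1}$ is independent of $i_k$ whether or not the index is shared. Du's orthogonality argument gives, for both versions,
$$\mathbb E\|e^k\|^2=2^{-k}\big(\|e^0\|^2+k\|w^0\|^2/9\big).$$
Nevertheless, for almost every $x^0$,
$$\frac{\log_2\|e^k\|^2+\frac43k}{\sqrt k}\Rightarrow\begin{cases}\frac23(\mathcal N+\chi_3)&\text{with independent indices},\\[2pt] \frac{2\sqrt2}3\,\mathcal N&\text{with a shared index}.\end{cases}$$
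The two algorithms have the same mean square error at every step, yet their median errors differ by a factor $\exp(\Theta(\sqrt k))$.

*Unequal rates.* For $A=\begin{bmatrix}1&1\\0&2\end{bmatrix}$, we find $\gamma_R=\frac29\log2$ and $\gamma_C=\frac5{36}\log5$, although both iterations have the same $\rho$. To leading order, REK takes about $12.98L$ steps and the paced algorithm takes at most about $10.97L$.

*A sparse matrix.* Let $A$ be square and lower bidiagonal of order at least $2$, with $1$ on the diagonal and $-1$ below it. It is rational and satisfies (A1). Distinct rows have nonpositive inner products, so each $P_i$ maps the set $\{x\ne0:Ax\ge0\}$ into itself. This proves (A2), and the columns are treated in the same way. Since $A$ is Toeplitz, Corollary 4.3 and Theorem 5.2 apply.

## 7. Conclusion

Along a single run, the logarithmic error of REK and REGS is a last-passage time of the two underlying RK iterations, up to a polylogarithmic term. Every fixed interlacing ratio consequently wastes at least of order $\sqrt L$ steps. A shared index reduces the waste to $O(\log L)$ for normal and Toeplitz matrices, and pacing reduces it to $O(\log^2L)$ for every admissible matrix.

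The implied constants are not explicit. We have not determined how small $\varepsilon$ must be, in terms of the dimensions and the conditioning, before these asymptotics take effect.
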